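# Exact and Gridlock-Free Departure Time Equilibria in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized bathtub model describes departure time choice by travelers with different trip lengths and desired arrival times. Ameli et al. (2021) proved that the resulting mean field game has an $\varepsilon$-equilibrium for each $\varepsilon>0$, provided that trip lengths have a bounded density and that traffic still moves when the entire demand is on the road. This paper first obtains an exact equilibrium in that setting, for every demand profile and with heterogeneous cost coefficients. We then remove the restriction on the size of the demand. Even if the speed vanishes at a jam accumulation far below the total demand, an exact equilibrium without gridlock exists on every sufficiently long departure window. The only requirement is a bounded density for trip lengths near zero, and a counterexample shows that an $L^p$ density with $p<\infty$ is not enough. Finally, we bound equilibrium travel times uniformly over all distributions of trip lengths and desired arrival times. The bound is exponential in the demand, and its rate is optimal.

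## 1. Introduction

A departure time user equilibrium is a pattern of departures in which no commuter gains by leaving earlier or later. For the bottleneck model of Vickrey (1969), existence is known with heterogeneous users (Lindsey 2004) and on networks (Han, Friesz, and Yao 2013). A bottleneck discharges at capacity however long its queue is. An urban network, in contrast, loses throughput as it fills and can stop completely. It is therefore not clear that a large population of selfish commuters has an equilibrium in which everybody arrives.

### 1.1. Bathtub models

In a bathtub model (Vickrey 2020), all vehicles share one speed, which depends on how many are on the road. Jin (2020) formulated the model for general trip length distributions. Huang, Jin, and Zhou (2024) proved well-posedness for bounded in-flow rates and trip length densities of bounded variation. Gong and Kawski (2019) studied the same dynamics with a single trip length and positive speed, for in-flow measures without a singular continuous part.

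### 1.2. Departure time equilibrium

For identical commuters, Arnott, Kokoza, and Naji (2016) found explicit equilibria in which departures occur in masses, and Arnott and Buli (2018) gave a numerical method for smooth preferences. With heterogeneous trip lengths, Fosgerau (2015) analyzed equilibria in which shorter trips are nested inside longer ones. Lamotte and Geroliminis (2018) derived first-order conditions and sorting properties. These studies concern special demands or properties of a given equilibrium.

### 1.3. Mean field games approach

To our knowledge, the most general existence result is Proposition 6 of Ameli et al. (2021). It gives an $\varepsilon$-equilibrium whose in-flow has a density bounded by a constant of order $1/\varepsilon$. Those authors observe that an exact equilibrium would follow if the cost were continuous on all in-flow measures, and they suspect that exact equilibria can contain departure masses. Their result also requires the total demand to be below the jam accumulation. This is restrictive, since a network can serve many times its jam accumulation during one morning. The later study of the social optimum by Ameli et al. (2024) remarks that continuity could be extended to measures, and it keeps the positive lower bound on the speed.

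We first prove the missing continuity. The fixed-point argument of Mas-Colell (1984) then gives an exact equilibrium for demands below the jam accumulation. Our main contribution concerns larger demands, for which some departure patterns cause permanent gridlock and infinite costs. We truncate the speed function from below and show that the truncation is never active at equilibrium. Truncation followed by a priori estimates is a familiar strategy in dynamic assignment (see Han, Friesz, and Yao 2013). The new part is the pair of estimates showing that selfish behavior alone keeps the network away from the jam.

Section 2 defines the problem, and Section 3 states the existence theorem. Section 4 presents the two estimates. Section 5 uses test cases to show what cannot be improved, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Definition

**Table 1. List of notations**

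| Symbol | Meaning |
|---|---|
| $\mathcal T_d$ | Set of allowed departure times |
| $x,\ X$ | Trip length and its upper bound |
| $s,\ \tau,\ t_a$ | Departure, arrival and desired arrival times |
| $m,\ N$ | Demand profile and its total mass |
| $E,\ F$ | Disaggregated in-flow and in-flow measures |
| $c(t),\ c_J$ | Accumulation and jam accumulation |
| $V,\ V_0,\ L$ | Speed function, free-flow speed, Lipschitz constant |
| $z,\ u$ | Characteristic travel distance and its inverse |

A traveler has a type $\theta=(x,t_a,\alpha,\beta,\gamma)$ in a compact set $\Theta\subset[0,X]\times[0,\infty)\times(0,\infty)^3$. The demand $m$ is a finite Borel measure on $\Theta$ with mass $N>0$. The speed function $V:[0,\infty)\to[0,\infty)$ is nonincreasing and $L$-Lipschitz, with $L>0$ and $V_0:=V(0)>0$. The jam accumulation is
$$c_J:=\inf\{c:V(c)=0\}\in(0,\infty].$$
The setting of Ameli et al. (2021) corresponds to $N=1<c_J$ with common $\alpha,\beta,\gamma$.

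An *in-flow* is a compactly supported measure $F$ of mass $N$ on pairs $(s,x)\in\mathbb R\times[0,X]$. A *loading* of $F$ is a continuous function $z:\mathbb R\to\mathbb R$ such that
$$c(t)=F\{(s,x):s\le t,\ z(t)-z(s)<x\},\tag{1}$$
$$z(t)=V_0t-\int_{-\infty}^t\big(V_0-V(c(t'))\big)\,dt'.\tag{2}$$
If all departures are nonnegative, (2) is the usual relation $z(t)=\int_0^tV(c)$. Each trip is active on an interval that is closed on the left and open on the right, so $c$ is right-continuous.

We call $F$ *gridlock-free* if it has a loading with $\inf_tV(c(t))>0$. This loading is unique by Proposition 1 below. With $u:=z^{-1}$, a trip $(s,x)$ ends at $\tau=u(z(s)+x)$ and costs
$$J(s;\theta;F)=\alpha(\tau-s)+\beta(t_a-\tau)_++\gamma(\tau-t_a)_+.\tag{3}$$

**Definition 1.** A *mean field equilibrium* (MFE) on a closed set $\mathcal T_d\subset\mathbb R$ is a compactly supported measure $E$ on $\mathcal T_d\times\Theta$ whose $\Theta$-marginal is $m$, whose $(s,x)$-marginal $F$ is gridlock-free, and for which
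$$J(s;\theta;F)=\min_{s'\in\mathcal T_d}J(s';\theta;F)\qquad\text{for $E$-almost every }(s,\theta).$$

For $N<c_J$ this is the equilibrium notion of Ameli et al. (2021) with $\varepsilon=0$ and no density restriction on $F$. For larger demands we use one condition on short trips, where $|B|$ denotes Lebesgue measure.

**Assumption 1.** There are $\delta\in(0,X]$ and $M>0$ such that $m\{x\in B\}\le M|B|$ for every Borel set $B\subset[0,\delta)$.

Ameli et al. (2021) impose this inequality on all trip lengths. Here it holds automatically when trip lengths are bounded away from zero, for instance with finitely many classes of positive length.

## 3. Mean Field Games Framework

### 3.1. Dynamics of the system

Let $W_1(F,\tilde F)$ be the minimum of $\int(|s-\tilde s|+|x-\tilde x|)\,d\pi$ over measures $\pi$ with marginals $F$ and $\tilde F$. On a compact set, $W_1$ metrizes weak convergence.

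**Proposition 1.** *(i) If $V(N)\ge\eta>0$, every in-flow $F$ has exactly one loading $z_F$, and*
$$\|z_F-z_{\tilde F}\|_\infty\le L\Big(1+\frac{1+V_0}{\eta}\Big)e^{2LN/\eta}\,W_1(F,\tilde F).$$
*(ii) For general $V$, a gridlock-free in-flow has exactly one loading.*

The proof is in Appendix A.

### 3.2. Existence of the equilibrium

Suppose that $t_a\in\mathcal T_d$ and that no trip of length at most $X$ takes longer than $K$. Departing at $t_a$ costs at most $(\alpha+\gamma)K$, whereas departing at $s$ costs at least $\min(\alpha,\beta,\gamma)|s-t_a|$. Hence $s$ is strictly worse than $t_a$ unless
$$|s-t_a|\le AK,\qquad A:=\max_\Theta\frac{\alpha+\gamma}{\min(\alpha,\beta,\gamma)}.\tag{4}$$

**Theorem 1.**

*(i) If $N<c_J$, then for every demand $m$ an MFE exists on every nonempty compact set $\mathcal T_d$, on $[0,\infty)$, and on $\mathbb R$.*

*(ii) Let $N$ be arbitrary and let $m$ satisfy Assumption 1. Then an MFE exists on $[0,\infty)$ and on $\mathbb R$. One also exists on $[0,T]$ for every $T\ge\max_\Theta t_a+AK$, where $K$ is the explicit constant (7) for the window $[0,\infty)$.*

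The proof is in Appendix E and uses the results of Section 4.

**Comment.** Part (ii) cannot hold on arbitrary windows. If a gridlock-free in-flow has all departures in $[0,T]$, a mass of at least $N-c_J$ has arrived by time $T$. When trip lengths are at least $X_{\min}$, this requires
$$(N-c_J)X_{\min}\le\int_0^TcV(c)\,dt\le c_JV_0T.$$

## 4. Congestion at Equilibrium

In this section $\mathcal T_d$ is $[0,\infty)$ or $\mathbb R$. If $\mathcal T_d=\mathbb R$ and $\beta<\alpha$ on $\Theta$, set $a:=\max_\Theta\log\frac{\alpha}{\alpha-\beta}$. Otherwise set $a:=\infty$, with $1/a=e^{-a}=0$. Also set
$$b:=\max_\Theta\log\frac{\alpha+\gamma}{\alpha},\qquad \kappa:=\Big(\frac1a+\frac1b\Big)^{-1}.$$

It is convenient to locate trips by characteristic distance. A trip that departs at *position* $y=z(s)$ occupies the interval $[y,y+x)$.

**Proposition 2.** *At an MFE, almost every trip satisfies, for all $h\ge0$,*
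$$u(y+x+h)-u(y+x)\ge e^{-b}\big(u(y+h)-u(y)\big),\tag{5}$$
$$u(y)-u(y-h)\ge e^{-a}\big(u(y+x)-u(y+x-h)\big).\tag{6}$$

The proof is in Appendix B. As $h\to0$, these inequalities reduce to the first-order bounds of Lamotte and Geroliminis (2018) and Ameli et al. (2021, Proposition 7).

Large values of $h$ give more. They show that a single trip covers at most a fixed fraction of the time remaining until the network is next lightly loaded. A long congested period therefore needs a number of travelers that grows like the logarithm of its duration.

**Proposition 3.** *Fix $c_*\in(0,c_J)$ and let $v_*:=V(c_*)$. For every demand $m$, every MFE satisfies $u(y+X)-u(y)\le K$ for all $y\in\mathbb R$, where*
$$K:=\frac{2X}{v_*}\Big(1+\frac{4N}{c_*}+\frac1{1-e^{-\kappa}}\Big)\exp\Big(\kappa\,\frac{N+\min(N,c_J)}{c_*}\Big).\tag{7}$$

The proof is in Appendix C. Bounded travel times still allow the speed to be arbitrarily small over very short distances. The next result excludes this.

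**Proposition 4.** *Under Assumption 1, there is $v_{\min}>0$, depending only on $N,X,L,a,b,\delta,M,c_*$ and $v_*$, such that every MFE satisfies $V(c(t))\ge v_{\min}$ for all $t$.*

The proof is in Appendix D. The constant depends on $V$ only through $L$ and the single value $V(c_*)$, so truncating $V$ below $v_*$ does not change it.

## 5. Analytical Test Cases

In this section $\mathcal T_d=\mathbb R$, and all travelers share coefficients $\alpha,\beta,\gamma$ with $\beta<\alpha$.

### 5.1. Growth of travel times with the demand

Fix $V$, $X$ and the coefficients. Let $T^*(N)$ be the supremum of the travel times experienced at an MFE, over all demands of mass $N$ and all their equilibria.

**Proposition 5.** *If $c_J<\infty$ and $V$ is strictly decreasing on $[0,c_J]$, then*
$$\lim_{N\to\infty}\frac{\log T^*(N)}{N}=\frac{\kappa}{c_J}.$$

The proof is in Appendix F. The lower bound uses the departure masses of Arnott, Kokoza, and Naji (2016). Proposition 3 thus shows that no distribution of trip lengths and desired arrival times produces a larger growth rate than identical commuters do.

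### 5.2. Concentration of short trips

**Proposition 6.** *Let $V(c)=(1-c)_+$ and $N=c_J=1$. For every finite $p\ge1$ there are coefficients $\beta<\alpha<\gamma$ and a demand, with trip length density in $L^p(0,1)$, for which no MFE exists.*

The proof is in Appendix G. Hence $N<c_J$ cannot be relaxed to $N\le c_J$ in Theorem 1(i), and the bounded density in Theorem 1(ii) cannot be replaced by an $L^p$ density.

## 6. Conclusion

The departure time game in the generalized bathtub model has an exact, gridlock-free equilibrium for every size of demand, provided that the departure window is long enough and very short trips are not too concentrated. Worst-case equilibrium travel times grow exponentially with the demand, at rate $\kappa/c_J$.

Uniqueness and computation are not addressed here. The constant $v_{\min}$ is effective but extremely small, and its true order remains to be found. Proposition 6 also leaves room for weaker equilibrium notions in which the speed touches zero.

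## Appendix A. Proof of Proposition 1

As in Gong and Kawski (2019), we compare accumulations by comparing exit times. Let $z,\tilde z$ have all difference quotients in $[\eta,V_0]$, with $z-\tilde z$ bounded. Define $c,\tilde c$ by (1) from $(F,z)$ and $(\tilde F,\tilde z)$, and put $\Delta(t):=\sup_{(-\infty,t]}|z-\tilde z|$.

Consider trips $(s,x)$ and $(\tilde s,\tilde x)$ in the two systems, with arrival times $\tau$ and $\tilde\tau$. If $\tau\le\tilde\tau$, then
$$\eta(\tilde\tau-\tau)\le\tilde z(\tilde\tau)-\tilde z(\tau)=\tilde x+\tilde z(\tilde s)-\tilde z(\tau)\le\tilde x-x+V_0|s-\tilde s|+2\Delta(\tau).$$
By symmetry, with $\rho:=\min(\tau,\tilde\tau)$,
$$\eta|\tau-\tilde\tau|\le|x-\tilde x|+V_0|s-\tilde s|+2\Delta(\rho).\tag{8}$$
The indicators of $[s,\tau)$ and $[\tilde s,\tilde\tau)$ differ in $L^1(-\infty,t)$ by at most $|s-\tilde s|+|\tau-\tilde\tau|\mathbf 1_{\rho<t}$. Integrating against an optimal coupling $\pi$ gives
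$$\int_{-\infty}^t|c-\tilde c|\le C_0W_1(F,\tilde F)+\frac2\eta\int\mathbf 1_{\rho<t}\,\Delta(\rho)\,d\pi,\qquad C_0:=1+\frac{1+V_0}\eta.\tag{9}$$

*(i)* Two loadings have difference quotients in $[\eta,V_0]$. Their difference is bounded because their accumulations have compact support. By (2), $\Delta(t)$ is at most $L$ times the left side of (9). We substitute this inequality into itself repeatedly. By symmetry,
$$\pi^{\otimes k}\{\rho_k<\dots<\rho_1\}\le N^k/k!,$$
and the strict inequalities make this valid even when $\rho$ has atoms. Since $\Delta$ is bounded, the remainder tends to zero, and
$$\Delta(t)\le LC_0e^{2LN/\eta}W_1(F,\tilde F).$$
This proves uniqueness and the estimate.

For finitely supported $F$, a piecewise linear loading is constructed by moving from one departure or arrival to the next. For general $F$, take finitely supported $F_k\to F$ in $W_1$. Their loadings converge uniformly to some $z$ with difference quotients in $[\eta,V_0]$. By (9), their accumulations converge in $L^1$ to the function $c$ defined by $(F,z)$. Hence (2) passes to the limit.

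*(ii)* Let $z$ be a loading with $V(c)\ge2\eta>0$, and let $\tilde z$ be any loading of the same in-flow. Put $t_1:=\inf\{t:V(\tilde c(t))<\eta\}\in(-\infty,\infty]$. The argument above applies for $t\le t_1$. Indeed, if $t_1$ is finite, we may continue $\tilde z$ beyond $t_1$ with slope $V_0$ without changing $\tilde c$ up to $t_1$. Thus $z=\tilde z$ up to $t_1$. If $t_1$ were finite, (1) would give $V(\tilde c(t_1))=V(c(t_1))\ge2\eta$, and right-continuity would contradict the definition of $t_1$. ∎

## Appendix B. Proof of Proposition 2

Moving a trip from $y$ to $y+h$ delays departure by $d_s=u(y+h)-u(y)$ and arrival by $d_\tau=u(y+x+h)-u(y+x)$. The cost increases by at most $(\alpha+\gamma)d_\tau-\alpha d_s$. By optimality this quantity is nonnegative, which gives (5).

If $a=\infty$, (6) is trivial. Otherwise the move to $y-h$ is allowed. If it advances departure by $d_s$ and arrival by $d_\tau$, the cost increases by at most $\alpha d_s-(\alpha-\beta)d_\tau$. This gives (6). ∎

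## Appendix C. Proof of Proposition 3

*Step 1: two lightly loaded intervals.* Fix $y_0$, and put $n:=\lfloor N/c_*\rfloor$ and $\sigma:=X/v_*$. A trip meets at most one of the intervals
$$[y_0+(2j+1)X,\ y_0+(2j+2)X],\qquad j=0,\dots,n.$$
So one of them, say $[w_+,w_++X]$, is met by a mass less than $c_*$. In the same way, one of the intervals $[y_0-(2j+1)X,\ y_0-2jX]$, $j=0,\dots,n$, say $[w_--X,w_-]$, is met by a mass less than $c_*$.

The speed is at least $v_*$ on both. With $t_\pm:=u(w_\pm)$, this gives
$$u(w_++X)\le t_++\sigma,\qquad u(w_--X)\ge t_--\sigma.\tag{10}$$
Since $[y_0,y_0+X]\subset[w_-,w_+]$, it suffices to bound $D:=t_+-t_-$. The set $Q:=\{t\in[t_-,t_+]:c(t)\le c_*\}$ satisfies
$$|Q|\le\frac{w_+-w_-}{v_*}\le\Lambda:=\sigma\Big(1+\frac{4N}{c_*}\Big).$$

*Step 2: a weight with a small integral along every trip.* Put
$$\sigma_b:=\frac{\sigma}{1-e^{-b}},\quad\sigma_a:=\frac{\sigma}{1-e^{-a}},\quad S_+:=t_++\sigma_b,\quad S_-:=t_--\sigma_a.$$
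Consider a trip that satisfies (5) and (6) and meets $[t_-,t_+]$. Taking $h=w_+-y\ge0$ in (5) and using (10) gives $t_++\sigma-\tau\ge e^{-b}(t_+-s)$. Taking $h=y+x-w_-\ge0$ in (6) gives $s-t_-+\sigma\ge e^{-a}(\tau-t_-)$. These are equivalent to
$$S_+-\tau\ge e^{-b}(S_+-s),\qquad s-S_-\ge e^{-a}(\tau-S_-).\tag{11}$$

Let $t_0$ be the midpoint of $[t_-,t_+]$. Define
$$g(t):=\frac1{a(t-S_-)}\ \text{ on }[t_-,t_0),\qquad g(t):=\frac1{b(S_+-t)}\ \text{ on }[t_0,t_+],$$
and $g:=0$ elsewhere. By (11), each half contributes at most $1$ to $\int_s^\tau g$. Both halves contribute only if the trip is active at $t_0$. Tonelli's theorem gives
$$\int cg\,dt\le N+c(t_0)\le N+\min(N,c_J).\tag{12}$$

*Step 3: a lower bound for the same integral.* Put $\Lambda':=\Lambda+\sigma/(1-e^{-\kappa})$, and note that $\kappa\le\min(a,b)$. Since $g$ increases on the right half and $|Q|\le\Lambda$,
$$\int_{[t_0,t_+]\setminus Q}g\ge\frac1b\log\frac{D/2+\sigma_b}{\Lambda+\sigma_b}\ge\frac1b\log\frac D{2\Lambda'}.$$
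This remains true if $D/2<\Lambda$, because the logarithms are then negative. The left half gives the same bound with $1/a$ in place of $1/b$. Hence
$$\int cg\,dt\ge\frac{c_*}\kappa\log\frac D{2\Lambda'}.$$
Together with (12), this yields $D\le K$. ∎

## Appendix D. Proof of Proposition 4

Let $v(y):=V(c(u(y)))$ be the speed at position $y$. It is right-continuous, and $u$ has right derivative $1/v$ everywhere. Letting $h\downarrow0$ in (5), almost every trip satisfies
$$v(y+x)\le e^b\,v(y).\tag{13}$$
Let $\bar K$ be (7) with $\min(N,c_J)$ replaced by $N$.

*Step 1: cells and dips.* Divide the position axis into cells $[k\delta/2,(k+1)\delta/2)$, $k\in\mathbb Z$. Call a cell *busy* if $v<v_*$ somewhere in it. A busy cell is met by a mass greater than $c_*$, and a trip meets at most $2X/\delta+2$ cells. So there are at most $R:=(2X/\delta+2)N/c_*$ busy cells. By Proposition 3,
$$\int_{\{v<v_*\}}\frac{dy}{v(y)}\le H:=R\bar K.\tag{14}$$

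Put $q:=e^{-b}/2$, $\varepsilon_0:=\min(v_*/2,\ \delta/(4H))$ and $\varepsilon_j:=q^j\varepsilon_0$. A *$j$-dip* is a connected component of $\{v<2\varepsilon_j\}$ containing a point where $v<\varepsilon_j$. By (14), every dip is an interval of length at most $\delta/2$. Every $(j+1)$-dip lies in a $j$-dip.

If there is no $0$-dip, then $v\ge\varepsilon_0$ and we are done. Otherwise let $j^*$ be the largest index for which a dip exists. It is finite because an MFE is gridlock-free. Since $v\ge\varepsilon_{j^*+1}$, it suffices to bound $j^*$.

For $j\le j^*$, let $k_j$ be the index of the last cell that meets a $j$-dip, and let $\mathcal D_j$ be the family of $j$-dips meeting that cell. Denote their number by $n_j\ge1$ and their total length by $\ell_j$.

*Step 2: a mass of at least $\varepsilon_j/L$ departs in each $j$-dip $I$.* Take $y_1\in I$ with $v(y_1)<\varepsilon_j$. If $y'<y_1$ and $v(y')\ge2\varepsilon_j$, the accumulation at $y_1$ exceeds that at $y'$ by at least $\varepsilon_j/L$. At least this mass therefore departs in $(y',y_1]$.

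If $\inf I\notin I$, we can take $y'=\inf I$. If $\inf I\in I$, such points $y'$ approach $\inf I$ from the left, and we pass to the limit. This proves the claim, and it implies
$$n_j\le NL/\varepsilon_j.\tag{15}$$

*Step 3: comparison of consecutive levels.* Suppose that $j<j^*$ and $k_{j+1}=k_j$. Each $I\in\mathcal D_{j+1}$ lies in some $I'\in\mathcal D_j$, so $\ell_{j+1}\le\ell_j$.

By (13), almost every trip departing at $y\in I$ has $v(y+x)<2e^b\varepsilon_{j+1}=\varepsilon_j$. It therefore ends in a $j$-dip, which is either $I'$ or lies to the right of $I'$. By the definition of $k_j$, this dip belongs to $\mathcal D_j$. Moreover, $y\ge(k_j-1)\delta/2$ and $y+x<(k_j+1)\delta/2$, so $x<\delta$.

The lengths of these trips thus lie in $[0,\delta)\cap\bigcup_{I''\in\mathcal D_j}(I''-I)$, where $I''-I$ is the interval of differences. This set has measure at most $\ell_j+n_j|I|$. Step 2 and Assumption 1 give
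$$\varepsilon_{j+1}/L\le M(\ell_j+n_j|I|).$$
Summing over $I\in\mathcal D_{j+1}$ and using $\ell_{j+1}\le\ell_j$,
$$n_{j+1}\varepsilon_{j+1}\le LM\ell_j\,(n_{j+1}+n_j).\tag{16}$$
Call $j<j^*$ *good* if $k_{j+1}=k_j$ and $4LM\ell_j\le\varepsilon_{j+1}$, and *bad* otherwise. For good $j$, (16) gives $n_{j+1}\le n_j/3$.

*Step 4: there are few bad indices.* The sequence $k_j$ is nonincreasing and indexes busy cells, so it changes at most $R$ times. Since $q<1/2$, (14) gives
$$\sum_j\frac{\ell_j}{\varepsilon_j}\le\int_{\{v<v_*\}}\ \sum_{j:\,2\varepsilon_j>v(y)}\frac1{\varepsilon_j}\,dy\le\int_{\{v<v_*\}}\frac{4\,dy}{v(y)}\le4H.$$
Hence at most $B:=\lfloor R+16LMH/q\rfloor$ indices are bad.

*Step 5: runs of good indices are short.* Let $j\le j'\le j^*$, with $j,\dots,j'-1$ all good. Step 3 and (15) give $1\le n_{j'}\le3^{j-j'}NL/\varepsilon_j$. Therefore $j'+1\le\psi(j)$, where
$$\psi(t):=t+1+\Big(\log_3\frac{NL}{\varepsilon_0q^t}\Big)_+$$
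is increasing. The bad indices split $\{0,\dots,j^*-1\}$ into at most $B+1$ such runs, some possibly empty. Applying the bound to each run in turn shows that $j^*+1$ is at most the $(B+1)$-th iterate of $\psi$ at $0$. This number depends only on the parameters listed in the proposition. ∎

## Appendix E. Proof of Theorem 1

*(i)* We follow Mas-Colell (1984) and use the following theorem of Glicksberg (1952). A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $\eta:=V(N)>0$, and first let $\mathcal T_d$ be compact. The set $\mathcal M$ of measures on $\mathcal T_d\times\Theta$ with marginal $m$ is nonempty, convex and weakly compact. Write $F_E$ for the in-flow of $E\in\mathcal M$. By Proposition 1 and (8), the map $E\mapsto J(\cdot\,;\cdot\,;F_E)$ is continuous into $C(\mathcal T_d\times\Theta)$ with the uniform norm. Hence $\int J(s;\theta;F_E)\,dE'$ is jointly continuous in $(E,E')$ and affine in $E'$.

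The correspondence sending $E$ to the set of minimizers $E'\in\mathcal M$ of this integral therefore has a fixed point $E^*$. The smallest best response to $F_{E^*}$ is a lower semicontinuous function of $\theta$, so it defines an element of $\mathcal M$. Comparing $E^*$ with this element gives
$$\int J(s;\theta;F_{E^*})\,dE^*\le\int\min_{s'\in\mathcal T_d}J(s';\theta;F_{E^*})\,dm.$$
Thus $E^*$ is an MFE.

If $\mathcal T_d$ is $[0,\infty)$ or $\mathbb R$, take an MFE on the compact set $\mathcal T_d\cap[-AX/\eta,\ \max_\Theta t_a+AX/\eta]$. All travel times are at most $X/\eta$, so by (4) it is an MFE on $\mathcal T_d$.

*(ii)* Let $\mathcal T_d$ be $[0,\infty)$ or $\mathbb R$. Fix $c_*\in(0,c_J)$ and take $v_{\min}$ from Proposition 4. Choose $0<\eta<\min(v_*,v_{\min})$ and put $V_\eta:=\max(V,\eta)$. This function is nonincreasing and $L$-Lipschitz, with $V_\eta(0)=V_0$ and $V_\eta(c_*)=v_*$.

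By (i), the game with speed function $V_\eta$ has an MFE $E$. Proposition 4 applies to this game with the same $v_{\min}$. Hence $V_\eta(c(t))>\eta$ for all $t$, which means that $V_\eta(c(t))=V(c(t))$. The loading of $E$ under $V_\eta$ is therefore a loading under $V$ with speed at least $v_{\min}$, and it is the only one by Proposition 1(ii). Every departure time has the same cost in the two games, so $E$ is an MFE for $V$.

Finally, for $\mathcal T_d=[0,\infty)$, Proposition 3 and (4) place all departures in $[0,\max_\Theta t_a+AK]$. So $E$ is also an MFE on each $[0,T]$ containing this interval. ∎

## Appendix F. Proof of Proposition 5

Proposition 3 gives $\limsup N^{-1}\log T^*(N)\le\kappa/c_*$ for every $c_*<c_J$. This proves the upper bound.

For the lower bound, let all travelers have $x=X$ and $t_a=0$. Given $P\ge1/V_0$, put
$$p_j:=\max(1/V_0,\ Pe^{aj})\ \ (j\le0),\qquad p_j:=\max(1/V_0,\ Pe^{-bj})\ \ (j\ge0).$$
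Define $c_j\in[0,c_J)$ by $V(c_j)=1/p_j$. Let $u$ be continuous, with $u(0)=0$ and slope $p_j$ on $B_j:=[(j-1)X,jX)$. Let a mass $c_j$ depart at time $u((j-1)X)$. This group occupies exactly $B_j$, so $u^{-1}$ is, up to an additive constant, the loading of a gridlock-free in-flow.

Consider the cost as a function of the arrival position.

- On $B_j$ with $j\le0$, its slope is $\alpha(e^{-a}p_j-p_{j-1})\le0$, with equality if $c_{j-1}>0$.
- On $B_j$ with $j\ge1$, its slope is $\alpha(e^bp_j-p_{j-1})\ge0$, with equality if $c_j>0$.

The indices with $c_j>0$ form an interval around $0$. Hence each arrival position $jX$ with $c_j>0$ is a global minimizer, and the pattern is an MFE.

Its mass $N=\sum_jc_j$ is continuous in $P$ and ranges from $0$ to $\infty$. At most $1+\kappa^{-1}\log(PV_0)$ groups are nonempty, and each has mass below $c_J$. The travel time of group $0$ therefore satisfies
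$$XP\ge\frac X{V_0}\exp\big(\kappa(N/c_J-1)\big).\qquad∎$$

## Appendix G. Proof of Proposition 6

Choose $r\in(0,1)$ with $p(1-r)<1$, and put $\varphi(x):=x^{1-r}$. Define
$$C:=\frac4{1-r},\qquad\lambda_0:=4^{1/(1-r)},\qquad k:=\frac1{3\lambda_0^r},\qquad\lambda_1:=(4C/k)^{1/(1-r)}.$$
Let trip lengths have density $rx^{r-1}\in L^p(0,1)$, and let $t_a=k\varphi(x)$. Take $\alpha=1$ and $\gamma=C/k$. Choose $\beta\in[1/2,1)$ so close to $1$ that $\omega:=2C(1-\beta)\lambda_1^r$ satisfies $C\varphi(\omega)\le k/2$. In particular, $\omega<1$.

Suppose that an MFE exists. We show that the whole demand is on the road at time $0$.

*Step 1: travel times.* The speed $v(y)$ at position $y$ equals the mass of trips not covering $y$. For $\varepsilon\le1/2$, the trips of length at most $(2\varepsilon)^{1/r}$ have mass $2\varepsilon$. Wherever $v(y)<\varepsilon$, a mass of at least $\varepsilon$ among them covers $y$. Integrating over $y$ gives $|\{v<\varepsilon\}|\le2(2\varepsilon)^{1/r}$. For $0<h\le1$, the layer-cake formula for $\int dy/v$ then yields
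$$u(y+h)-u(y)\le2h^{1-r}+\int_{2h^{-r}}^\infty2(2/\xi)^{1/r}\,d\xi=\frac{2+2r}{1-r}\,\varphi(h)\le C\varphi(h).\tag{17}$$
Arriving on time thus costs at most $C\varphi(x)$. By optimality, almost every trip satisfies
$$\tau\le t_a+C\varphi(x)/\gamma=2k\varphi(x),\qquad t_a-s\le2C\varphi(x).\tag{18}$$

*Step 2: induction on trip length.* We claim that, for every integer $i\ge0$, almost every trip with $x>2^{-i}$ satisfies
$$s\le-k\varphi(x)/2,\qquad\tau\ge k\varphi(x)/2.\tag{19}$$
This is vacuous for $i=0$. Assume it for $i$, and consider an optimal trip with $2^{-i-1}<x\le2^{-i}$. For $\lambda\ge2$, almost all trips longer than $\lambda x$ are active whenever $|t|\le k\varphi(\lambda x)/2$. Therefore
$$V(c(t))\le(\lambda x)^r\qquad\text{for }|t|\le k\varphi(\lambda x)/2.\tag{20}$$

With $\lambda=\lambda_0$, (20) holds for $|t|\le2k\varphi(x)$. If $s>-k\varphi(x)/2$, then by (18) the trip covers a distance of at most
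$$\tfrac52k\varphi(x)(\lambda_0x)^r=\tfrac56x,$$
which is impossible. This proves the first inequality in (19).

The second is clear if $\tau\ge t_a$. Otherwise let $s'\in(s,t_a)$ be the departure time that leads to arrival at $t_a$. Optimality of $s$ and (18) give
$$s'-s\le(1-\beta)(t_a-\tau)\le2C(1-\beta)\varphi(x).$$
With $\lambda=\lambda_1$, (20) holds for $|t|\le2C\varphi(x)$, and this range contains $[s,s']$. Hence
$$z(t_a)-z(\tau)=z(s')-z(s)\le\omega x.$$
By (17), $t_a-\tau\le C\varphi(\omega x)\le k\varphi(x)/2$. This completes the induction.

By (19), almost every trip has $s<0<\tau$. Thus $c(0)=1=c_J$, which contradicts the requirement that an MFE be gridlock-free. ∎
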